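\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ob}{\mathsf{O}}
\newcommand{\Qc}{\mathsf{Q}}
\newcommand{\hinf}{\mathcal{H}_\infty}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ra}{Range}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Randomized SVD Suppresses Spurious Poles\\ in System Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the Ho-Kalman algorithm is given too large a model order, the extra states fit noise and create \emph{spurious poles}. We ask where these poles go when the singular value decomposition (SVD) is replaced by a randomized SVD, a substitution usually viewed as giving up accuracy for speed. For a stable system and $T$ Markov parameters with small white estimation errors, we show that they collapse to the origin. With a fixed number $q$ of power iterations, the model is stable for every order up to $T^{1-\delta}$. If $q\ge1$, then for every order up to $T^{1/2-\delta}$ it agrees to first order, in $\hinf$ norm, with the model obtained from the true order and an exact SVD. In contrast, an exact SVD with a small power of $T$ extra states has spectral radius at least $1-o(1)$. Power iterations undo the collapse at a rate that we determine exactly: the spurious poles are polynomially small below $q=\frac12\ln T$ and cease to be so at this value.
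\end{abstract}

\section{Introduction}

Model-based control starts from a state-space description of the plant, and this description usually has to be learned from data. We consider the partially observed linear system
\begin{equation}\label{eq:LTI}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+w_t,\\
y_t&=Cx_t+Du_t+v_t,
\end{aligned}
\end{equation}
with $n$ states, $m$ inputs and $p$ outputs. A standard procedure estimates $T$ Markov parameters by least squares, arranges them in a block Hankel matrix, and extracts a model from a truncated SVD by the Ho-Kalman algorithm~\cite{HK,OO}. For large problems the SVD is expensive. Wang and Anderson~\cite{WA} replace it by the randomized SVD (RSVD) of~\cite{HMT} and give robustness bounds for the resulting \emph{stochastic Ho-Kalman algorithm}. Minster et al.~\cite{MSKC} analyze a related algorithm in terms of the angles between the exact and the computed singular subspaces, and Pelling and Sarradj~\cite{PS} apply it to very large acoustic data sets. In these analyses randomization is a source of error, which power iterations reduce.

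The guarantees of~\cite{OO,WA} take the true order $n$ as an input. If a larger order $r$ is used, the $r$th singular value of the true Hankel matrix is zero and these guarantees say nothing. The $r-n$ additional poles are a long-standing difficulty in modal analysis~\cite{Mar}. In the related setting of Pad\'e approximation, poles generated by white noise are known to concentrate near the unit circle~\cite{Bar}, where they resemble lightly damped modes. The usual remedies add a selection step, which either chooses the order from the data~\cite{SRD,DM} or classifies the computed poles as true or spurious~\cite{SST}.

The main contribution of this work is to show that the stochastic Ho-Kalman algorithm, with no modification and no selection step, tolerates a very large overestimate of the order. Its extra states are pushed to the origin and have a negligible effect on the transfer function. This happens because the RSVD \emph{fails} to find the leading singular vectors of the noise, so it cannot be seen from bounds that compare the RSVD with the exact SVD. We give a finite-sample theorem for arbitrary estimation errors. For white errors we find the exact exponent of the spurious poles as a function of the number of power iterations, and we prove that the exact SVD behaves in the opposite way. We know of no earlier result that locates the spurious poles of a randomized realization algorithm.

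Several ideas come from elsewhere. That an approximate eigenvector computation can act as a regularizer was made precise, for graph Laplacians, by Mahoney and Orecchia~\cite{MO}. A classical example of harmless overparameterization is Kumaresan's theorem on the extraneous zeros of the minimum-norm predictor of a noise-free signal~\cite{Kum}. The largest singular value of a random Toeplitz or Hankel matrix was determined to first order by Sen and Vir\'ag~\cite{SV} and Onatski~\cite{Ona}. We adapt the sparsification method of~\cite{SV} to count the singular values at every level of the upper tail. The two transitions in our exponent are those of the random energy model~\cite{Der,BBM}.

\section{Preliminaries and Problem Formulation}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $X^*$ for the conjugate transpose, and $X^\dagger$ for the pseudoinverse. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. As in~\cite{WA}, tildes mark the output of the stochastic algorithm and hats that of the deterministic one.

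\subsection{System realization}

Throughout, $(A,B,C,D)$ is fixed and minimal, $A$ is Schur stable, and $\G$ is the transfer function. Let $T=2\tau+1$ with $\tau\ge n$. We are given estimates $\hat G_0,\dots,\hat G_{T-1}$ of the Markov parameters $G_0=D$, $G_t=CA^{t-1}B$. Define
\[
H=[G_{i+j+1}],\qquad \hat H=[\hat G_{i+j+1}]\qquad(0\le i<\tau,\ 0\le j\le\tau),\qquad E=\hat H-H,\qquad \epsilon=\|E\|.
\]
The superscript $-$ deletes the last block column and the superscript $+$ deletes the first. Then $H^-=\Ob\Qc$ and $H^+=\Ob A\Qc$, where $\Ob$ and $\Qc$ are the observability and controllability matrices with $\tau$ blocks. Let $e_0,\dots,e_{\tau-1}$ be the block columns of the identity, with block size $m$ or $p$ according to context, and put $\bar e=e_{\tau-1}$. The block shift $S$ is given by $Se_j=e_{j+1}$ and $S\bar e=0$.

The stochastic Ho-Kalman algorithm~\cite{WA} has three parameters: the order $r$, the oversampling $l\ge0$, and the number $q\ge0$ of power iterations. With $k=r+l$, it proceeds as follows.
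\begin{enumerate}
\item Draw a standard Gaussian $\Omega\in\R^{m\tau\times k}$, independent of the data.
\item Compute an orthonormal basis $P$ of the range of $(\hat H^-\hat H^{-*})^q\hat H^-\Omega$.
\item Compute the rank-$r$ truncated SVD $\tilde U\tilde\Sigma\tilde V^*$ of $PP^*\hat H^-$.
\item Return $\tilde A=\tilde\Sigma^{-1/2}\tilde U^*\hat H^+\tilde V\tilde\Sigma^{-1/2}$, $\tilde B=\tilde\Sigma^{1/2}\tilde V^*e_0$, $\tilde C=e_0^*\tilde U\tilde\Sigma^{1/2}$ and $\tilde D=\hat G_0$.
\end{enumerate}
We denote the transfer function of this model by $\tilde\G_r$. Its \emph{poles} are the eigenvalues of $\tilde A$, counted with multiplicity. The deterministic algorithm uses the truncated SVD of $\hat H^-$ itself and returns $\hat\G_r$. Our benchmark is $\hat\G_n$, which uses both the true order and an exact SVD.

\subsection{White estimation errors}

Our first theorem allows arbitrary errors. The others concern the \emph{white noise model}
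\begin{equation}\label{eq:white}
\hat G_t=G_t+\nu\Gamma\xi_t,\qquad 0<\nu\le T^{-1-\delta},
\end{equation}
where the $\xi_t$ are independent standard Gaussian $p\times m$ matrices, $\Gamma\in\R^{p\times p}$ has norm one, and $\delta\in(0,1)$ is fixed and arbitrarily small. Both $\nu$ and $\Gamma$ may depend on $T$. Appendix~\ref{app:ols} shows that least squares on the final outputs of $N$ rollouts has errors of exactly this form, with $\nu$ of order $N^{-1/2}$. Thus~\eqref{eq:white} asks for slightly more than $T^2$ rollouts.

In this model we let $T\to\infty$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. For random $X$, the notation $X\le T^{x+o(1)}$ means that $X\le T^{x+\eta}$ w.h.p.\ for each fixed $\eta>0$. Lower bounds and equalities are read in the same way. The symbols $O_P$ and $o_P$ denote order in probability.

\subsection{Realization with an overestimated order}

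For $r>n$ the computed SVD contains $r-n$ directions that carry no signal. This leads to the question studied here:
\begin{itemize}
\item \textit{What does the stochastic Ho-Kalman algorithm do with the states it does not need, and does a more accurate RSVD make them more or less harmful?}
\end{itemize}

\begin{thm}\textbf{(informal)}
For white errors and fixed $q$, the $r-n$ spurious poles lie within roughly $\sqrt{k/T}$ of the origin. If $q\ge1$ and $k\ll\sqrt T$, overestimating the order costs nothing to first order in $\hinf$ norm. Power iterations move the spurious poles outward, and their polynomial decay in $T$ ends at $q=\frac12\ln T$.
\end{thm}

\section{Randomized SVD beyond the true rank}

Write $\hat H^-=U_1\Sigma_1V_1^*+R$, where the first term is the exact rank-$n$ truncated SVD. The residual satisfies
\begin{equation}\label{eq:R}
\|R\|\le\epsilon,\qquad \rank(R-E^-)\le2n .
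\end{equation}
We assume $R\neq0$. The deterministic algorithm spends its extra states on the leading singular vectors of $R$. We will see that the stochastic algorithm spends them on random vectors $M\psi$, where $\psi$ is standard Gaussian and
\[
M=(R^*R)^{q+1}.
\]
Its behavior is governed by four numbers:
\begin{equation}\label{eq:par}
d=\frac{\tr M^2}{\epsilon^{4q+4}},\qquad
\mu=\frac{\tr (MSM)}{\tr M^2},\qquad
\theta=\frac{\sqrt{\tr M^4}}{\tr M^2},\qquad
\chi=\sqrt T\Big(\frac{2\epsilon}{\sigma_n(H^-)}\Big)^{2q+1}.
\end{equation}
Here $d$ is the effective number of noise directions that survive the power iterations. If $M\psi$ is read as a time series, $\mu$ is its lag-one autocorrelation, and $\theta$ bounds the scale on which the sample autocorrelation fluctuates. Note that $d\le\rank R$ and $\theta\le d^{-1/2}$. The number $\chi$ bounds the leakage of noise into the $n$ signal directions.

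We use two facts about Gaussian quadratic forms.

\begin{lem}\label{lem:gauss}
Let $K$ be a real square matrix.
\begin{enumerate}
\item[(a)] If $\Psi$ is standard Gaussian with at most $k$ columns, then with probability at least $1-\alpha$,
\[
\|\Psi^*K\Psi-(\tr K)I\|\le c_\alpha\big(\sqrt k\,\|K\|_F+k\|K\|\big),
\]
where $c_\alpha$ depends only on $\alpha$.
\item[(b)] If $\psi$ is a standard Gaussian vector and $K+K^*\ne0$, then $|\psi^*K\psi|\le t\|K+K^*\|_F$ has probability at most $c\sqrt t$, where $c$ is an absolute constant.
\end{enumerate}
\end{lem}
Part (a) is the Hanson-Wright inequality~\cite{RV} for $x^*\Psi^*K\Psi y$, with a union bound over $x,y$ in a $\frac14$-net of the unit sphere. Part (b) is the Carbery-Wright inequality~\cite{CW} in degree two, since $\psi^*K\psi$ has variance $\frac12\|K+K^*\|_F^2$.

\section{Main Results}

All proofs are in Appendix~\ref{app:proofs}. We begin with a non-asymptotic result in which the data are arbitrary and only $\Omega$ is random.

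\begin{thm}\label{thm:any}\textbf{(Arbitrary errors)}
Let $\alpha\in(0,1)$. There is a constant $c$, depending only on the system and on $\alpha$, with the following property. Suppose $k>n$ and $\max\{\epsilon,\chi,k/d\}\le1/c$. Then with probability at least $1-\alpha$ the following hold for all $n\le r\le k$.
\begin{enumerate}
\item[(a)] If $|\mu|\le1-\alpha$, then $\tilde A$ is Schur stable and
\[
\|\tilde\G_r-\hat\G_n\|_{\hinf}\le c\Big(\epsilon\,\frac kd+\chi\Big).
\]
\item[(b)] If $\mu$ is at distance at least $\alpha$ from the spectrum of $A$, then exactly $r-n$ poles lie in the disc $|z-\mu|\le\alpha/2$, and they satisfy
\[
|z-\mu|\le c\Big(\sqrt k\,\theta+\frac kd+\epsilon\chi\Big).
\]
\end{enumerate}
\end{thm}

We call the poles in (b) \emph{spurious}. When the noise is spread over many more than $k$ directions, they all gather at one real point. Their contribution to the transfer function is then smaller than the Hankel error $\epsilon$ by the factor $k/d$.

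To evaluate~\eqref{eq:par} for white noise we let $q$ depend on $T$, with
\begin{equation}\label{eq:beta}
\frac{2q+2}{\ln T}\to\beta\in[0,\infty).
\end{equation}
A fixed $q$ corresponds to $\beta=0$. Define $f(\beta)=\sup_{0<y<1}(1-y+\beta\ln y)$. This equals $1-\beta+\beta\ln\beta$ on $[0,1]$ and vanishes on $[1,\infty)$. Set
\[
\gamma(\beta)=f(\beta)-\tfrac12f(2\beta)=
\begin{cases}
\frac12-\beta\ln2,&0\le\beta\le\frac12,\\
1-\beta+\beta\ln\beta,&\frac12\le\beta\le1,\\
0,&\beta\ge1.
\end{cases}
\]

\begin{thm}\label{thm:white}\textbf{(Stability and accuracy)}
Assume~\eqref{eq:white} and~\eqref{eq:beta} with $\beta<1$, and let $n<k\le T^{f(\beta)-\delta}$. The following hold uniformly over $n\le r\le k$.
\begin{enumerate}
\item[(a)] With high probability, $\tilde A$ is Schur stable.
\item[(b)] If $A$ is invertible, the $r-n$ spurious poles have modulus at most
\[
\big(\sqrt k\,T^{-\gamma(\beta)}+kT^{-f(\beta)}\big)T^{o(1)} .
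\]
\item[(c)] If $q\ge1$ and $k\le T^{f(\beta)-1/2-\delta}$, then
\[
\|\tilde\G_r-\hat\G_n\|_{\hinf}=o_P(\nu)\qquad\text{and}\qquad\|\tilde\G_r-\G\|_{\hinf}=O_P(\nu).
\]
\end{enumerate}
\end{thm}

For fixed $q$ we have $f=1$ and $\gamma=\frac12$. The model is then stable up to order $T^{1-\delta}$, and no order above $\min\{m,p\}\tau$ is possible at all. With one power iteration and up to $T^{1/2-\delta}$ states, the $\hinf$ error is $O_P(N^{-1/2})$, with no factor depending on $T$ or $r$. This is the size of the error in a single Markov parameter.

The bound in (b) worsens as $q$ grows. The next theorem shows that the algorithm itself does so, at exactly this rate.

\begin{thm}\label{thm:sharp}\textbf{(Exact exponent)}
Assume~\eqref{eq:white} and~\eqref{eq:beta}. Let $A$ be invertible and let $r=k>n$ be fixed. If $\beta<1$, every spurious pole $z$ satisfies
\[
|z|=T^{-\gamma(\beta)+o(1)}.
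\]
If $\beta\ge1$, every pole satisfies $|z|\ge T^{-o(1)}$.
\end{thm}

Up to $q=\frac14\ln T$, the spurious poles therefore have modulus $4^qT^{-1/2+o(1)}$. Their growth then slows, and the exponent reaches zero at $q=\frac12\ln T$. The error bounds of~\cite{HMT,WA} need $q$ of order $\ln T$ to come within a constant factor of the exact SVD. The collapse is lost on that same scale.

For comparison, we show that the exact SVD has no such property.

\begin{thm}\label{thm:exact}\textbf{(Exact SVD)}
There is $c_0>0$, depending only on $m$ and $p$, such that the following holds. Assume~\eqref{eq:white} and $T^\delta\le r-n\le T^{c_0}$. Then w.h.p.\ the state matrix of $\hat\G_r$ has spectral radius at least $1-T^{-c_0}$.
\end{thm}

On the same data and with the same order, the deterministic model is thus unstable or nearly so, while the stochastic model with fixed $q$ and $l$ is stable and has its spurious poles near the origin.

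\begin{remark}
The upper bounds hold for any oversampling within the stated range of $k$, but the matching lower bound is proved only for $l=0$. For $\beta\ge1$ we show that polynomial decay fails. We do not show that the poles stay a fixed distance from the origin. Theorems~\ref{thm:white}--\ref{thm:exact} are asymptotic in $T$ with $n,m,p$ fixed, and we have not tested numerically how large $T$ must be for the exponents to be visible.
\end{remark}

\section{Conclusion}

Inside the Ho-Kalman algorithm, the RSVD acts as a regularizer. When the order is overestimated, it fills the extra states with mixtures of many noise directions, and these mixtures have almost no dynamics. For white errors, one power iteration already gives the first-order accuracy of the exact SVD with the true order. Further iterations weaken the regularization, and about $\frac12\ln T$ of them end the polynomial decay of the spurious poles. The law of the poles beyond this threshold, and the regime in which $m$ and $p$ grow with $T$, remain to be determined.

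\appendix
\section{Proofs}\label{app:proofs}

In Sections~\ref{app:block} and~\ref{app:any}, $O(x)$ denotes a matrix of norm at most $cx$, where $c$ depends only on the system and on $\alpha$. We take $\epsilon$ and $\chi$ to be sufficiently small in terms of the same data.

\subsection{Block form of the realized model}\label{app:block}

By stability and minimality, the $n$ nonzero singular values of $\Ob$, $\Qc$ and $H^-$ lie between two positive constants for all $\tau\ge n$. The same then holds for $\Sigma_1$.

The last block column of $H^+$ is $H^-b$, where $b=\Qc^\dagger A^\tau B=O(1)$. Hence, with $h=E^+\bar e-E^-b=O(\epsilon)$,
\begin{equation}\label{eq:shift}
\hat H^+=\hat H^-(S+b\bar e^*)+h\bar e^* .
\end{equation}
Also $\Qc(I-V_1V_1^*)=\Ob^\dagger\big(R-E^-(I-V_1V_1^*)\big)=O(\epsilon)$, so
\begin{equation}\label{eq:plus}
\hat H^+(I-V_1V_1^*)=O(\epsilon).
\end{equation}

After a diagonal change of coordinates, the benchmark $\hat\G_n$ is realized by
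\[
\hat A=\Sigma_1^{-1}U_1^*\hat H^+V_1,\qquad \hat B=V_1^*e_0=\Sigma_1^{-1}U_1^*\hat H^-e_0,\qquad \hat C=e_0^*U_1\Sigma_1=e_0^*\hat H^-V_1 .
\]
Put $\epsilon_0=\max_\pm\|[U_1,e_0]^*E^\pm[V_1,e_0]\|\le2\epsilon$. The matrices $Z=\Qc V_1$ and $Z'=\Sigma_1^{-1}U_1^*\Ob$ are $O(1)$, and $\Sigma_1^{-1}U_1^*\hat H^-V_1=I$ gives $Z'Z=I+O(\epsilon_0)$. Thus $Z^{-1}=Z'+O(\epsilon_0)=O(1)$. Substituting $\hat H^\pm=H^\pm+E^\pm$ yields
\begin{equation}\label{eq:oracle}
(\hat A,\hat B,\hat C)=(Z^{-1}AZ,\ Z^{-1}B,\ CZ)+O(\epsilon_0).
\end{equation}
From $U_1=\hat H^-V_1\Sigma_1^{-1}$ and $V_1=\hat H^{-*}U_1\Sigma_1^{-1}$ we also get
\begin{equation}\label{eq:UV}
U_1=\Ob Z\Sigma_1^{-1}+O(\epsilon),\qquad V_1=\Qc^*Z'^*+O(\epsilon).
\end{equation}

\begin{lem}\label{lem:block}
Fix the data and suppose $1\le k-n\le\rank R$. There are a fixed matrix $K$ with $\rank(K-MSM)\le m$ and a standard Gaussian $\Psi\in\R^{m\tau\times(k-n)}$ with the following property. Put
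\[
\zeta=\sqrt k\,\epsilon^{2q+2}/\sigma_{\min}(M\Psi).
\]
With probability at least $1-\alpha/2$, for every $n\le r\le k$ there is $W\in\R^{(k-n)\times(r-n)}$ such that $V_2=M\Psi W$ has orthonormal columns and $(\tilde A,\tilde B,\tilde C)$ is similar to
\[
\mathbf A=\begin{bmatrix}\hat A&A_{12}\\A_{21}&A_{22}\end{bmatrix}+O\big((1+\zeta)\epsilon\chi\big),\qquad
\mathbf B=\begin{bmatrix}\hat B\\B_2\end{bmatrix}+O(\chi),\qquad
\mathbf C=\begin{bmatrix}\hat C&C_2\end{bmatrix}+O(\chi).
\]
Here $A_{12}$ and $C_2$ are $O(\epsilon\zeta)$, $A_{21}$ and $B_2$ are $O(\zeta)$, and
\begin{equation}\label{eq:A22}
A_{22}=W^*\Psi^*K\Psi W=V_2^*SV_2+O(\zeta^2).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the sketch.} Let $R_q=R(R^*R)^q$ and $\Omega_1=V_1^*\Omega$. Let $Z_0$ be an orthonormal basis of $\ker\Omega_1$. The sketch equals $U_1\Sigma_1^{2q+1}\Omega_1+R_q\Omega$. Multiplying it by the invertible matrix $[\Omega_1^\dagger\Sigma_1^{-(2q+1)},Z_0]$ gives
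\[
\ra P=\ra[U_1+F,\ R_q\Psi],\qquad F=R_q\Omega\,\Omega_1^\dagger\Sigma_1^{-(2q+1)} .
\]
Here $\Psi=\Omega Z_0+V_1\Omega'$, where $\Omega'$ is an auxiliary independent standard Gaussian matrix. It has no effect because $RV_1=0$. Since $(I-V_1V_1^*)\Omega$ is independent of $\Omega_1$, the matrix $\Psi$ is standard Gaussian.

Given $\Omega_1$, the mean of $\|R_q\Omega\Omega_1^\dagger\|_F^2$ is $\|R_q\|_F^2\|\Omega_1^\dagger\|_F^2$, and $\|R_q\|_F\le\sqrt{m\tau}\,\epsilon^{2q+1}$. Moreover $\|\Omega_1^\dagger\|$ is at most the norm of the inverse of an $n\times n$ standard Gaussian submatrix of $\Omega_1$. By Markov's inequality, $F=O(\chi)$ with probability at least $1-\alpha/4$.

\emph{Step 2: truncation.} Let $U_d$ hold the $k-r$ discarded left singular vectors of $PP^*\hat H^-$, and let $\Sigma_d$ hold their singular values. Then $\|\Sigma_d\|\le\sigma_{n+1}(\hat H^-)\le\epsilon$. For $x\in\ra P$ we have $U_d^*\hat H^-\hat H^{-*}x=\Sigma_d^2U_d^*x$. Applying this to the columns of $U_1+F$, and using $U_1^*F=0$, gives
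\[
U_d^*U_1\Sigma_1^2=\Sigma_d^2U_d^*(U_1+F)-U_d^*RR^*F .
\]
For small $\epsilon$ this implies $\|U_d^*U_1\|\le\|F\|$. Also $\|(I-PP^*)U_1\|\le\|F\|$. So the projector $\Pi=\tilde U\tilde U^*$ satisfies $\|(I-\Pi)U_1\|\le2\|F\|$.

Define $F'$ by $U_1+F'=\Pi U_1(U_1^*\Pi U_1)^{-1}$. Then $U_1^*F'=0$ and $F'=O(\chi)$. The orthogonal complement of $\ra(\Pi U_1)$ in $\ra\tilde U$ has dimension $r-n$ and is orthogonal to $U_1$. It therefore lies in $\ra(R_q\Psi)$. Consequently $\ra\tilde U$ has a basis
\[
Y=[Y_1,Y_2],\qquad Y_1=(U_1+F')\Sigma_1^{-1},\qquad Y_2=R_q\Psi W,\qquad Y_1^*Y_2=0 .
\]
Almost surely $M\Psi$ has full column rank, so we may normalize $W$ to make $V_2=R^*Y_2=M\Psi W$ orthonormal. Then $V_1^*V_2=0$, $\|W\|\le1/\sigma_{\min}(M\Psi)$ and $Y_2^*Y_2\succeq\epsilon^{-2}I$.

Let $L$ be a matrix with at most $n+m+p$ columns that depends only on the data. Markov's inequality for $\|\Psi^*ML\|_F^2$ and $\|\Psi^*R_q^*L\|_F^2$ gives, respectively,
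\begin{equation}\label{eq:small}
V_2^*L=O(\zeta\|L\|),\qquad Y_2^*L=O(\zeta\|L\|/\epsilon).
\end{equation}
We use the first bound for $L=e_0$, $\bar e$, $b$, $SV_1$ and $(I-V_1V_1^*)\hat H^{+*}U_1$, and the second for $L=e_0$ and $h$. These seven bounds hold together with probability at least $1-\alpha/4$. The underlying events do not involve $W$, so they serve for every $r$.

\emph{Step 3: the model.} For any basis $Y$ of $\ra\tilde U$, set
\[
X=Y^*\hat H^-,\qquad \mathbf A=Y^*\hat H^+X^\dagger,\qquad\mathbf B=Xe_0,\qquad\mathbf C=e_0^*Y(Y^*Y)^{-1}.
\]
Since $\tilde U^*\hat H^-=\tilde\Sigma\tilde V^*$, the matrix $X$ has full row rank, and the choice $Y=\tilde U\tilde\Sigma^{-1/2}$ gives $(\tilde A,\tilde B,\tilde C)$. A change of basis acts on this triple by similarity.

For the basis of Step~2 we have $X^*=[V_1+R^*F'\Sigma_1^{-1},V_2]$. So $X^*$ and $X^\dagger$ both equal $[V_1,V_2]+O(\epsilon\chi)$. By~\eqref{eq:shift} and~\eqref{eq:small},
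\[
Y_1^*\hat H^+=\Sigma_1^{-1}U_1^*\hat H^++O(\epsilon\chi),\qquad
Y_2^*\hat H^+=V_2^*S+(V_2^*b+Y_2^*h)\bar e^*=V_2^*S+O(\zeta)\,\bar e^* .
\]
This gives the stated form of $\mathbf A$, with
\[
A_{12}=\Sigma_1^{-1}U_1^*\hat H^+V_2,\qquad A_{21}=Y_2^*\hat H^+V_1,\qquad A_{22}=Y_2^*\hat H^+V_2 .
\]
The bounds on these blocks follow from~\eqref{eq:plus} and~\eqref{eq:small}. We take $K=R_q^*\hat H^+M$. Since $R_q^*\hat H^-=M$, equation~\eqref{eq:shift} gives $\rank(K-MSM)\le m$.

Finally, $B_2=V_2^*e_0=O(\zeta)$ and $C_2=e_0^*Y_2(Y_2^*Y_2)^{-1}=O(\epsilon\zeta)$. The first block of $\mathbf C$ is $e_0^*(U_1+F')(I+F'^*F')^{-1}\Sigma_1=\hat C+O(\chi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}

Since $\rank R\ge d\ge k$, Lemma~\ref{lem:block} applies. We use Lemma~\ref{lem:gauss}(a) twice, each time with failure probability $\alpha/4$. For the matrix $M^2$ it gives
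\[
\Psi^*M^2\Psi=(\tr M^2)\big(I+O(\sqrt k\,\theta+k/d)\big).
\]
As $\theta\le d^{-1/2}$ and $k/d$ is small, this implies $\|W\|^2\le2/\tr M^2$ and $\zeta^2\le2k/d$. The matrix $M(S-\mu I)M$ has trace zero, Frobenius norm at most $2\sqrt{\tr M^4}$ and spectral norm at most $2\epsilon^{4q+4}$. The second application, together with~\eqref{eq:A22}, therefore gives
\begin{equation}\label{eq:mu}
A_{22}-\mu I=W^*\Psi^*M(S-\mu I)M\Psi W+O(\zeta^2)=O(\sqrt k\,\theta+k/d).
\end{equation}

(a) By~\eqref{eq:oracle}, the resolvent of $\diag(\hat A,\mu I)$ is $O(1)$ on $|z|\ge1$. The matrix $\mathbf A$ differs from $\diag(\hat A,\mu I)$ by $O(\sqrt{k/d}+\epsilon\chi)$. Hence $\mathbf A$ is stable and its resolvent is also $O(1)$ there. Dropping the three remainder terms in Lemma~\ref{lem:block} changes the transfer function by $O(\chi)$. With $\Phi=(zI-A_{22})^{-1}$, block elimination shows that what is left is
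\[
\hat G_0+C_2\Phi B_2+(\hat C+C_2\Phi A_{21})(zI-\hat A-A_{12}\Phi A_{21})^{-1}(\hat B+A_{12}\Phi B_2).
\]
Each of the four terms containing $\Phi$ is $O(\epsilon\zeta^2)=O(\epsilon k/d)$. Removing them leaves $\hat\G_n(z)$.

(b) Let $\varrho=\sqrt k\,\theta+k/d+\epsilon\chi$ and $\mathbf A_t=(1-t)\diag(\hat A,\mu I)+t\mathbf A$ for $0\le t\le1$. If $|z-\mu|\le\alpha/2$, the upper left block of $zI-\mathbf A_t$ has inverse $O(1)$, and its Schur complement is $(z-\mu)I+O(\varrho)$. So every eigenvalue of $\mathbf A_t$ in this disc lies within $O(\varrho)$ of $\mu$. In particular none lies on the boundary. Their number is therefore independent of $t$, and it equals $r-n$ at $t=0$. \qed

\subsection{Singular values of Hankel white noise}

From now on we assume~\eqref{eq:white}. Let $J=S+S^*$.

\begin{lem}\label{lem:count}
There is a deterministic $\kappa=\kappa(T)\in[\frac12,1]$ such that the following hold with $\lambda=\nu\kappa\sqrt{2\tau\ln T}$.
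\begin{enumerate}
\item[(a)] For fixed $y>0$, at most $T^{1-y+o(1)}$ singular values of $E^-$ exceed $\sqrt y\,\lambda$. In particular, for $y>1$ there are none w.h.p.
\item[(b)] For fixed $y\in(0,1)$, there is a subspace of $\C^{m\tau}$ of dimension at least $T^{1-y-o(1)}$ on which
\[
\|Jv\|\ge\|v\|\qquad\text{and}\qquad\|E^-Jv\|\ge\sqrt y\,\lambda\|Jv\| .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\omega=e^{\mathrm i\pi/\tau}$. Frequencies $a$ are taken modulo $2\tau$, and $|a-a'|$ is the cyclic distance. Put
\[
x_a=\frac1{\sqrt{2\tau}}\sum_{t=0}^{2\tau-1}\omega^{-at}\xi_{t+1},\qquad
\varphi_a=\frac1{\sqrt{2\tau}}(\omega^{aj})_{j=0}^{\tau-1}.
\]
Fourier inversion and summation of a geometric series give
\begin{equation}\label{eq:fourier}
\frac{E^-}{\nu\sqrt{2\tau}}=\sum_a\varphi_a\varphi_a^\top\otimes\Gamma x_a,\qquad
\sum_a\varphi_a\varphi_a^*=I,\qquad
|\varphi_a^*\varphi_{a'}|\le\frac1{1+|a-a'|}.
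\end{equation}
For $0<a<\tau$ the entries of the $x_a$ are independent standard complex Gaussians, and $x_{-a}=\bar x_a$. So $\max_a\|x_a\|_F^2\le2\ln T$ w.h.p.

For an interval $\mathcal I$ of $w=\lceil\ln^4T\rceil$ frequencies, define
\begin{equation}\label{eq:kappa}
\kappa^2=\max_{u,v\in\C^\tau,\ \|u\|=\|v\|=1}\ \sum_{a\in\mathcal I}|\varphi_a^\top u|^2|\varphi_a^\top v|^2 .
\end{equation}
Modulating $u$ and $v$ shows that $\kappa$ does not depend on the position of $\mathcal I$. Since $\|\varphi_a\|^2=\frac12$, we have $\frac12\le\kappa\le1$.

(a) We sparsify as in~\cite{SV}. Fix a small $\eta>0$, and let $n_0=\lceil2/\eta\rceil$ and $\mathcal S=\{a:\|x_a\|_F^2>\eta\ln T\}$. Deleting the terms with $a\notin\mathcal S$ changes the first sum in~\eqref{eq:fourier} by at most $\sqrt{\eta\ln T}$ in norm.

Call a set of frequencies \emph{admissible} if it has at most $n_0$ elements and lies in an interval of $w$ frequencies avoiding $0$ and $\tau$. There are at most $T^{1+o(1)}$ admissible sets. For each such set $\mathcal P$, the sum $\sum_{a\in\mathcal P}\|x_a\|_F^2$ has a Gamma law of bounded shape. Hence, for fixed $y'>0$,
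\begin{equation}\label{eq:gammatail}
\Pr\Big\{\sum_{a\in\mathcal P}\|x_a\|_F^2\ge y'\ln T\Big\}\le T^{-y'+o(1)}.
\end{equation}
W.h.p.\ no point of $\mathcal S$ is within distance $w$ of $0$ or $\tau$. By~\eqref{eq:gammatail} with $y'=2$, w.h.p.\ no admissible set consists of $n_0$ points of $\mathcal S$. Cut $\mathcal S$ into clusters at every gap longer than $\ln^3T$. Since $n_0\ln^3T<w$ for large $T$, every cluster is admissible on these events.

The Gram matrix $\Theta=(\varphi_a^*\varphi_{a'})_{a,a'\in\mathcal S}$ differs from its block diagonal part, with one block per cluster, by a Hermitian matrix with absolute row sums at most $2n_0\sum_{i\le T}(i\ln^3T)^{-1}=o(1)$. The square roots of the two matrices therefore also differ by $o(1)$. The sum over $\mathcal S$ has the same nonzero singular values as
\[
(\Theta^{1/2}\otimes I)\diag(\Gamma x_a)_{a\in\mathcal S}\,(\bar\Theta^{1/2}\otimes I).
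\]
It follows that, up to an error $(\sqrt\eta+o(1))\sqrt{\ln T}$, the singular values of $E^-/(\nu\sqrt{2\tau})$ are those of the direct sum of the cluster matrices $E_{\mathcal P}=\sum_{a\in\mathcal P}\varphi_a\varphi_a^\top\otimes\Gamma x_a$.

Each $E_{\mathcal P}$ has rank at most $n_0p$. Let $u,v$ be unit vectors with channel components $u^i,v^j\in\C^\tau$. By Cauchy-Schwarz and~\eqref{eq:kappa},
\[
|u^\top E_{\mathcal P}v|^2\le\sum_{a\in\mathcal P}\|x_a\|_F^2\ \sum_{i,j}\sum_{a\in\mathcal P}|\varphi_a^\top u^i|^2|\varphi_a^\top v^j|^2\le\kappa^2\sum_{a\in\mathcal P}\|x_a\|_F^2 .
\]
So the number of singular values above $\sqrt y\,\lambda$ is at most $n_0p$ times the number of admissible sets for which the event in~\eqref{eq:gammatail} occurs with $y'=(\sqrt y-3\sqrt\eta)^2$. Markov's inequality proves (a), because $\eta$ is arbitrary.

(b) Restrict $E^-$ to the first input channel, which $J$ preserves, and project the outputs on a leading left singular vector of $\Gamma$. This reduces the claim to $m=p=1$ and $\Gamma=1$.

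Take maximizers $u,v$ in~\eqref{eq:kappa} for $\mathcal I=\{0,\dots,w-1\}$. Project them on the right singular vectors of the map $u\mapsto(\varphi_a^\top u)_{a\in\mathcal I}$ with singular value at least $1/\ln T$, and renormalize. The sum in~\eqref{eq:kappa} is still $\kappa^2-o(1)$. The new vectors are combinations of $\bar\varphi_a$, $a\in\mathcal I$, whose coefficient vectors have norm at most $\ln T$. Let $u_g,v_g$ be the unit vectors obtained by replacing each $\bar\varphi_a$ by $\bar\varphi_{a+g}$. By~\eqref{eq:fourier},
\begin{equation}\label{eq:decay}
|\varphi_a^\top u_g|+|\varphi_a^\top v_g|\le\frac{T^{o(1)}}{1+|a-g|}.
\end{equation}

Fix $0<\eta<(1-y)/3$, and let $g$ range over the multiples of $\lceil T^\eta\rceil$ in $[\tau/8,\tau/4]$. For $g\neq g'$,
\[
\sum_a\frac1{(1+|a-g|)(1+|a-g'|)}\le\frac{c\ln T}{|g-g'|},
\]
and the sum of the right side over $g'\ne g$ is at most $T^{-\eta+o(1)}$. By~\eqref{eq:fourier} and~\eqref{eq:decay}, the families $(u_g)$ and $(v_g)$ therefore have Gram matrices $I+o(1)$. For the same reason, w.h.p.\ the matrix $(u_g^\top E^-v_{g'})/(\nu\sqrt{2\tau})$ is within $o(1)$ in norm of the diagonal matrix with entries
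\[
z_g=\sum_{|a-g|<T^\eta/2}x_a(\varphi_a^\top u_g)(\varphi_a^\top v_g).
\]
The $z_g$ are independent circular complex Gaussians of variance at least $\kappa^2-o(1)$, and their number is of order $T^{1-\eta}$. So w.h.p.\ at least $T^{1-y-3\eta}$ of them satisfy $|z_g|^2\ge(y+\eta)\kappa^2\ln T$. On the span $\mathcal V$ of the corresponding $v_g$ we have $\|E^-v\|\ge(\sqrt{y+\eta}-o(1))\lambda\|v\|$.

Finally, $J\bar\varphi_a-2\cos(\pi a/\tau)\bar\varphi_a$ has just two nonzero entries, each of modulus $(2\tau)^{-1/2}$. Hence
\[
\sum_g\|Jv_g-2\cos(\pi g/\tau)v_g\|^2\le T^{-\eta+o(1)} .
\]
Since $2\cos(\pi g/\tau)\ge\sqrt2$, every $v\in\mathcal V$ satisfies $\|Jv\|\ge\|v\|$, and $Jv$ is within $o(\|v\|)$ of $\mathcal V$. By (a), $\|E^-\|\le2\lambda$ w.h.p. So $\mathcal V$ has the required properties, and $\eta$ is arbitrary.
\end{proof}

\begin{lem}\label{lem:par}
We have $\epsilon=(1+o_P(1))\lambda$. Under~\eqref{eq:beta}, with $\Lambda=\lambda^{4q+4}$,
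\begin{gather}
\tr M^2=\Lambda T^{f(\beta)+o(1)},\quad d=T^{f(\beta)+o(1)},\quad \theta=T^{-\gamma(\beta)+o(1)},\quad|\mu|\le T^{-\gamma(\beta)+o(1)},\label{eq:values}\\
\min_{\rank K'\le\ln T}\|MJM+K'\|_F\ge\Lambda T^{f(2\beta)/2-o(1)}.\label{eq:robust}
\end{gather}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:count} and~\eqref{eq:R}, for each $y\in(0,1)$ both $E^-$ and $R$ have $T^{1-y+o(1)}$ singular values above $\sqrt y\,\lambda$. Also $\|E^-\|=(1+o_P(1))\lambda$. The last block column of $E$ has norm $O_P(\nu\sqrt T)=o_P(\lambda)$. Hence $\epsilon$ and $\|R\|$ are both $(1+o_P(1))\lambda$, and $\epsilon^{4q+4}=\Lambda T^{o(1)}$.

Group the values $\sigma_i^2/\lambda^2$ by a finite grid and let its mesh tend to zero. For either $E^-$ or $R$, this gives
\begin{equation}\label{eq:moments}
\sum_i(\sigma_i/\lambda)^{2s}=T^{f(\beta')+o(1)}\qquad\text{whenever } s\ge1,\ s/\ln T\to\beta'<\infty .
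\end{equation}
The first three claims in~\eqref{eq:values} follow. In the rest of the proof $s=2q+2$.

To bound $\mu$, consider $\phi(\xi)=\tr\big((E^{-*}E^-)^sS\big)$. The matrix $M^2-(E^{-*}E^-)^s$ has rank at most $4ns$ and norm at most $\epsilon^{2s}$. So $|\tr(MSM)-\phi|\le\Lambda T^{o(1)}$. The orthogonal map $\xi_t\mapsto(-1)^t\xi_t$ conjugates $E^{-*}E^-$ by $\diag((-1)^jI_m)$. This matrix anticommutes with $S$, so the map changes the sign of $\phi$.

Fix $\eta>0$ and write $\|\cdot\|_{(j)}$ for the Schatten $j$-norm. The set
\[
\mathcal K=\big\{\xi:\ \|E^-\|_{(4s-2)}^{2s-1}\le\lambda^{2s-1}T^{f(2\beta)/2+\eta}\big\}
\]
is convex and invariant under the sign map. By~\eqref{eq:moments} it has probability $1-o(1)$. The linear map $\xi\mapsto E^-$ has norm at most $\nu\sqrt\tau\le\lambda$ into the Frobenius norm, for large $T$. The derivative of $\phi$ is a sum of $2s$ traces, so H\"older's inequality shows that $\phi$ is Lipschitz on $\mathcal K$ with constant $2s\Lambda T^{f(2\beta)/2+\eta}$. Extend $\phi$ from $\mathcal K$ to the whole space with the same constant, and take the odd part of the extension under the sign map. The result agrees with $\phi$ on $\mathcal K$ and has mean zero. By the Gaussian Poincar\'e inequality, its standard deviation is at most the Lipschitz constant. Thus $|\phi|\le\Lambda T^{f(2\beta)/2+o(1)}$, and dividing by $\tr M^2$ bounds $\mu$.

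For~\eqref{eq:robust}, the Hankel structure shows that $S^*E^--E^-S$ and $SE^--E^-S^*$ are each supported on one block row and one block column. So $JR-RJ$ has bounded rank, by~\eqref{eq:R}, and hence so does the commutator of $J$ with $R^*R$. It follows that $MJM-M^2J$ has rank $O(q+1)=O(\ln T)$. Intersect the subspace of Lemma~\ref{lem:count}(b) with $\ker\big((R-E^-)J\big)$, which costs at most $2n$ dimensions. On the intersection, Jensen's inequality gives
\[
\|M^2Jv\|\ge(y\lambda^2)^s\|Jv\|\ge y^s\Lambda\|v\| .
\]
Therefore every matrix $MJM+K'$ in~\eqref{eq:robust} has at least $T^{1-y-o(1)}$ singular values of size at least $y^s\Lambda$. Its squared Frobenius norm is at least $\Lambda^2T^{1-y+2\beta\ln y-o(1)}$. Optimizing over $y$ proves~\eqref{eq:robust}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:white}}

By Lemma~\ref{lem:par}, for every $q$,
\begin{equation}\label{eq:eps}
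\epsilon=\nu T^{1/2+o(1)}\le T^{-1/2-\delta+o(1)},\qquad \chi\le T^{-\delta+o(1)}.
\end{equation}
In addition $k/d\le T^{-\delta+o(1)}$ and $\mu=o_P(1)$. So for each fixed small $\alpha$, the hypotheses of Theorem~\ref{thm:any}(a) hold w.h.p. If $A$ is invertible, so do those of Theorem~\ref{thm:any}(b). Parts (a) and (b) now follow from~\eqref{eq:values}, because $\epsilon\chi\le T^{-1/2}\le T^{-\gamma(\beta)}$ w.h.p.\ and $\alpha$ is arbitrary.

Under the hypotheses of (c),
\[
\epsilon k/d\le\nu T^{-\delta+o(1)},\qquad \chi\le c\sqrt T\epsilon^3\le\nu T^{-2\delta+o(1)} .
\]
This proves the first claim. For the second, stability implies that the columns of $\Ob$ and $\Qc^*$ have bounded $\ell^1$ norms. So the entries of the matrices $[\Ob,e_0]^*E^\pm[\Qc^*,e_0]$, which have fixed size, have standard deviation $O(\nu)$. By~\eqref{eq:UV}, $\epsilon_0=O_P(\nu)+O(\epsilon^2)=O_P(\nu)$. Since $\hat G_0-D=O_P(\nu)$ as well,~\eqref{eq:oracle} gives $\|\hat\G_n-\G\|_{\hinf}=O_P(\nu)$. \qed

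\subsection{Proof of Theorem~\ref{thm:sharp}}

Write $\gamma=\gamma(\beta)$ and $j=k-n$. The upper bound for $\beta<1$ is Theorem~\ref{thm:white}(b), after decreasing $\delta$ if necessary. For the lower bounds it suffices to show, for every $\beta$, that the matrix $\mathbf A$ of Lemma~\ref{lem:block} satisfies $\|\mathbf A^{-1}\|\le T^{\gamma+o(1)}$. That lemma applies w.h.p., with arbitrarily small $\alpha$, by Lemma~\ref{lem:count} and~\eqref{eq:eps}.

All eigenvalues of $\Psi^*M^2\Psi$ equal $\Lambda T^{f(\beta)+o(1)}$. The upper bound is Markov's inequality for the trace. For the lower bound, keep only the singular directions of $R$ above $\sqrt y\,\lambda$. This gives $\Psi^*M^2\Psi\succeq y^{2q+2}\Lambda\Psi_y^*\Psi_y$, where $\Psi_y$ is standard Gaussian with $T^{1-y+o(1)}$ rows and $j$ columns. The law of large numbers and optimization over $y$ prove the claim. Since $r=k$, the matrix $W$ is square and $WW^*=(\Psi^*M^2\Psi)^{-1}$. Also
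\[
\zeta^2=T^{-f(\beta)+o(1)}\le T^{-\gamma+o(1)} .
\]

Let $\psi_i$ be the columns of $\Psi$, and put $\Psi_i=[\psi_1,\dots,\psi_i]$ and $D_i=\Psi_i^*K\Psi_i$. When $D_{i-1}$ is invertible,
\[
\det D_i=\det D_{i-1}\cdot\psi_i^*K_i\psi_i,\qquad K_i=K-K\Psi_{i-1}D_{i-1}^{-1}\Psi_{i-1}^*K,
\]
with $K_1=K$ and $\det D_0=1$. The matrix $K_i$ is independent of $\psi_i$, and $K_i+K_i^*-MJM$ has rank at most $2(m+j)$. By~\eqref{eq:robust} and Lemma~\ref{lem:gauss}(b), applied for $i=1,\dots,j$ in turn, each factor satisfies $|\psi_i^*K_i\psi_i|\ge\Lambda T^{f(2\beta)/2-o(1)}$. Hence
\[
|\det A_{22}|=\frac{|\det\Psi^*K\Psi|}{\det\Psi^*M^2\Psi}\ge T^{-j\gamma-o(1)} .
\]
On the other hand, $\|A_{22}\|\le T^{-\gamma+o(1)}$. For $\beta<1$ this follows from~\eqref{eq:mu} and~\eqref{eq:values}. For $\beta\ge1$ it follows from~\eqref{eq:A22}, since $\gamma=0$. Therefore
\[
\|A_{22}^{-1}\|\le\|A_{22}\|^{j-1}/|\det A_{22}|\le T^{\gamma+o(1)} .
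\]
By~\eqref{eq:oracle}, $\hat A^{-1}=O(1)$. So the inverse of the block triangular matrix $\big[\begin{smallmatrix}\hat A&0\\A_{21}&A_{22}\end{smallmatrix}\big]$ has norm at most $T^{\gamma+o(1)}$. By Lemma~\ref{lem:block} and~\eqref{eq:eps}, $\mathbf A$ is within $T^{-1/2-\delta+o(1)}$ of this matrix. As $\gamma\le\frac12$, the same bound holds for $\mathbf A^{-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Here the implied constants may depend on $\delta$. Let $E_\star=U_\star\Sigma_\star V_\star^*$ be the part of the SVD of $E^-$ with singular values above $\lambda/4$.

\emph{Step 1: the leading noise vectors are spread out in time.} Let $x$ be a coordinate vector. Then $x^*(E^{-*}E^-)^ix$ is a sum of products of $2i$ entries of the matrices $\nu\Gamma\xi_t$. Each ordered tuple of entries occurs at most once, because the tuple and the starting index determine the path of row and column indices. By Wick's formula the mean is at most $(2i-1)!!\,(p^2m^2T\nu^2)^i$. Hence
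\[
\E\|V_\star^*x\|^2\le(4/\lambda)^{2i}\,\E\, x^*(E^{-*}E^-)^ix\le(c'p^2m^2i/\ln T)^i
\]
for an absolute constant $c'$. Taking $i$ to be a small multiple of $\ln T$ bounds this by $T^{-4c_1}$, where $c_1\in(0,\frac14)$ depends only on $m$ and $p$. The same bound holds for $U_\star$.

Put $\vartheta=T^{-c_1}$ and $t=\lfloor T^{c_1/4}\rfloor$. Let $\Pi_\Ob$ and $\Pi_\Qc$ be the orthogonal projectors on $\ra\Ob$ and $\ra\Qc^*$. By Markov's inequality, w.h.p.\ the first $t$ block rows of $U_\star$ and the last $t$ block rows of $V_\star$ have norm at most $\vartheta$. So do $\Pi_\Ob U_\star$ and $\Pi_\Qc V_\star$, because the columns of $\Ob$ and $\Qc^*$ have bounded $\ell^1$ norms.

\emph{Step 2: the state matrix is nearly a compression of $S$.} By~\eqref{eq:UV}, $U_1U_1^*=\Pi_\Ob+O(\epsilon)$ and $V_1V_1^*=\Pi_\Qc+O(\epsilon)$. Hence
\[
R=(I-U_1U_1^*)\hat H^-(I-V_1V_1^*)=(I-\Pi_\Ob)E^-(I-\Pi_\Qc)+O(\epsilon^2).
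\]
By Step~1 and~\eqref{eq:eps}, this implies
\begin{equation}\label{eq:split}
R=E_\star+R'+O(\lambda\vartheta),\qquad\|R'\|\le\lambda/4,\quad U_\star^*R'=0,\quad R'V_\star=0 .
\end{equation}
Let $U\Sigma V^*$ be the rank-$r$ truncated SVD of $\hat H^-$, with $V=[V_1,V_2]$ and $\Sigma=\diag(\Sigma_1,\Sigma_2)$. Now $V_2$ holds the leading $r-n$ right singular vectors of $R$. Take $c_0=c_1/10$. By Lemma~\ref{lem:count} and~\eqref{eq:R}, w.h.p.
\begin{equation}\label{eq:gap}
\sigma_{r-n}(R)\ge\lambda/2,\qquad\sigma_{r-n+1}(R)^2\le(1-\delta/2)\lambda^2 .
\end{equation}
Multiply $V_2=R^*RV_2\Sigma_2^{-2}$ by $I-V_\star V_\star^*$ and use~\eqref{eq:split}. The norm of $(I-V_\star V_\star^*)V_2$ is then at most a quarter of itself plus $O(\vartheta)$, so it is $O(\vartheta)$. Thus $\bar e^*V_2=O(\vartheta)$. By~\eqref{eq:UV} and stability, $\bar e^*V_1=O(\vartheta)$ too. The state matrix is similar to $\mathbf A=\Sigma^{-1}U^*\hat H^+V$, and~\eqref{eq:shift} gives
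\[
\mathbf A=V^*SV+(V^*b+\Sigma^{-1}U^*h)\,\bar e^*V=V^*SV+O(\vartheta).
\]

\emph{Step 3: a trajectory that decays slowly.} Let $u,v$ be leading left and right singular vectors of $E^-$, and let $0\le i\le t$. By the Hankel structure, $(S^{*i}u)^*E^-S^iv=u'^*E^-v'$, where $u'$ is $u$ with its first $i$ blocks set to zero and $v'$ is $v$ with its last $i$ blocks set to zero. By Step~1,
\[
\|E^-S^iv\|\ge(1-2\vartheta)\|E^-\| .
\]
Since $\|S^iv\|\le1$, the component of $S^iv$ orthogonal to $V_\star$ has squared norm $O(\vartheta)$. By~\eqref{eq:split}, $\|RS^iv\|\ge(1-O(\vartheta))\|R\|$. By~\eqref{eq:gap}, $S^iv$ is then within $O(\sqrt\vartheta)$ of $\ra V$. Consequently
\[
\mathbf AV^*S^iv=V^*S^{i+1}v+O(\sqrt\vartheta).
\]
We have $\|\mathbf A\|\le1+O(\vartheta)$, $t\sqrt\vartheta\to0$ and $\|V^*S^tv\|=1-o(1)$. Iterating the last display therefore gives $\|\mathbf A^t\|\ge\frac12$.

Let $\rho$ be the spectral radius of $\mathbf A$. We may assume $\rho\le1$. In a Schur form of $\mathbf A$ the strictly triangular part has norm at most $3$, and any product containing $r$ copies of it vanishes. Hence
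\[
\tfrac12\le\|\mathbf A^t\|\le\sum_{i<r}\binom ti3^i\rho^{t-i}\le(3t)^r\rho^{t-r}.
\]
This gives $\rho\ge1-O(r\ln T/t)\ge1-T^{-c_0}$ for large $T$. \qed

\section{Least squares gives white errors}\label{app:ols}

Run~\eqref{eq:LTI} $N\ge2mT$ times from $x_0=0$. Let $u_t$, $w_t$, $v_t$ be independent centered Gaussians with covariances $\sigma_u^2I$, $\sigma_w^2I$, $\sigma_v^2I$, where $\sigma_u,\sigma_v>0$. With $G=[G_0,\dots,G_{T-1}]$, the final output of a rollout is $G\,(u_{T-1}^*,\dots,u_0^*)^*$ plus an independent Gaussian error of covariance
\[
\Sigma_y=\sigma_v^2I+\sigma_w^2\sum_{t=0}^{T-2}CA^tA^{*t}C^* .
\]
Regress the $N$ final outputs on the inputs. The error $\hat G-G$ has the law of $\sigma_u^{-1}\Sigma_y^{1/2}\,\Xi\,\mathcal W_1^{-1/2}$. Here $\Xi\in\R^{p\times mT}$ is standard Gaussian, and $\mathcal W_1$ is an independent standard Wishart matrix of size $mT$ with $N$ degrees of freedom.

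Let $\mathcal W_2$ be standard Wishart of size $p$ with $N-mT+p$ degrees of freedom, independent of $\Xi$. Then $\Xi\,\mathcal W_1^{-1/2}$ and $\mathcal W_2^{-1/2}\Xi$ have the same law~\cite{Dic}: both have density proportional to $\det(I+XX^*)^{-(N+p)/2}$. Conditionally on $\mathcal W_2$, the error therefore has the form~\eqref{eq:white}, with $\nu\Gamma=\sigma_u^{-1}\Sigma_y^{1/2}\mathcal W_2^{-1/2}$. W.h.p.\ $\nu$ is of order $N^{-1/2}$. So Theorems~\ref{thm:white}--\ref{thm:exact} apply to this estimator when $N\ge T^{2+3\delta}$.

The estimator described in~\cite{WA} uses every output of each rollout, and its errors are not white. Theorem~\ref{thm:any} covers it, but we have not evaluated $d$, $\mu$ and $\theta$ in that case.

\end{document}
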